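\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{\bf Fast Approximate Computations with Cauchy Matrices and
Polynomials by Sorting and Running Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multipoint polynomial evaluation and interpolation reduce to computations
with CV matrices, which are Cauchy matrices with one set of knots equally
spaced on a circle. For a tolerance $\xi$ with $\log(1/\xi)=O(\log n)$, Pan
showed that $O((m+n)\log^2 n)$ arithmetic operations suffice to multiply an
$m\times n$ CV matrix by a vector approximately, and that $O(n\log^3 n)$
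suffice to solve a CV system under a regularity assumption. We give a short
elementary proof of both bounds and of their Vandermonde counterparts. We cut
the knots at the medians of their two coordinates and treat every resulting
block by running sums, using a fixed truncated geometric series. No far
field, low-rank compression, translation operator, or elimination is needed.
Our solver applies to every nonsingular Cauchy or Vandermonde matrix.
Errors are measured relative to the norm of the matrix or inverse being
applied; errors relative to the output and rounding errors are treated
separately.
\end{abstract}

\section{Introduction}

\subsection{The problem and our results}

Evaluating a polynomial at many points and recovering it from its values are
among the most basic computational tasks. Algorithms that use a nearly linear
number of arithmetic operations have been known since the 1970s \cite{MB72},
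but they need very long numbers. Pan \cite{P17} obtained nearly linear bounds
for approximation algorithms intended for bounded precision. He reduced both
tasks to computations with the {\em CV matrices}
\begin{equation}\label{eqcv}
\Big(\frac1{s_i-f\omega^j}\Big)_{i,j=0}^{m-1,n-1},\qquad
\omega=\exp(2\pi\sqrt{-1}/n),\quad f\ne0,
\end{equation}
where the $s_i$ are any complex numbers distinct from the $f\omega^j$.
His main results are Theorem 6.3 of \cite{P17} on these matrices and
Theorem 7.1 on Vandermonde matrices.

We prove them anew. Let $0<\xi<1$ and let $\rho$ have order $\log(n/\xi)$.
Given the knots and a vector ${\bf u}$, we compute $M{\bf u}$ or
$M^T{\bf u}$ with an error at most $\xi\|M\|\,\|{\bf u}\|$ by using
\begin{itemize}
\item $O((m+n)\rho\log n)$ operations if $M$ is an $m\times n$ CV or
Vandermonde matrix,
\item $O((m+n)\rho\log^2 n)$ operations if $M$ is any $m\times n$ Cauchy matrix,
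\item $O(n\rho\log^2 n)$ operations if $M$ is the inverse of any nonsingular
$n\times n$ Cauchy or Vandermonde matrix.
\end{itemize}
For $\log(1/\xi)=O(\log n)$ the first and third items give Pan's bounds. His
assumptions of hierarchical regularity and of bounded Vandermonde knots are
not needed. Like him, we first count operations without rounding. In
Section \ref{serr} we derive the bounds also under his literal definition of
the error, which is relative to the output; for ill-conditioned matrices that
version rests on the classical exact algorithms. There we also show that, in
the absence of overflow and underflow, our algorithms need only
$O(\log((m+n)/\xi))$ bits of precision. A CV matrix requires extra bits
if some $s_i$ is very close to some $f\omega^j$.

\subsection{Earlier works and our technique}

The proof in \cite{P17} approximates a CV matrix by a hierarchically
semiseparable (HSS) matrix of an extended kind, having a cyclic block
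tridiagonal part, and adapts the HSS solver of \cite{CGS07} to that class.
Wilber, Epperly and Barnett \cite{WEB24} use HSS matrices and Zolotarev
numbers for least squares problems with knots on the unit circle. Moroz
\cite{M21} obtains a nearly linear bit cost for multipoint evaluation, not
for interpolation, from local approximations on a covering of the unit disc.

One can avoid elimination by using Lagrange's formula and computing its
weights through fast summation of logarithms. For knots on a circle or a line
this is due to Dutt and Rokhlin \cite{DR95} and Dutt, Gu and Rokhlin
\cite{DGR96}; see also \cite{KP19}. We adopt their plan. For arbitrary
complex knots it can be carried out with an adaptive Fast Multipole Method
(FMM) \cite{CGR88,CK95}, and this is the shortest route we know from earlier
work to the whole of Pan's theorem. That route needs a geometric tree, a
decomposition into well-separated pairs with its packing argument, and
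translation operators with their error bounds. A tree code \cite{BH86} omits
the translations and is enough for multiplication by a CV matrix. Its cost
depends on the depth of the tree, however, and the solver needs a tree on the
knots $s_i$, which may cluster arbitrarily. The cost of the simple sweeping
method of \cite{GMR19} for points on a line also depends on their clustering.

{\em Our simplification is to give up separation by distance.} We only ask
that the row knots and the column knots of a block lie in opposite quadrants
about a point $c$. They may come arbitrarily close to each other. In such a
block $s-t=g(1+q)$, where $g$ is the longer of $s-c$ and $c-t$, and $q$ is the
shorter divided by the longer. The ratio $q$ stays in a fixed half disc, on
which one polynomial approximates $1/(1+q)$. After sorting by the distance
from $c$, the sums of the powers of $q$ are running sums. Such blocks arise
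from cutting sorted lists in half, so the distribution of the knots never
enters the estimates.

The ingredients are old. The polynomial comes from Euler's summation method
\cite[Chapter VIII]{H49}. The cutting is Bentley's multidimensional divide and
conquer \cite{B80}. It has been applied to kernels that factor exactly in each
quadrant, and running sums are also a standard tool for kernel summation; see
Langren\'e and Warin \cite{LW17,LW20}. We are not aware of their earlier
combination for the Cauchy kernel.

\subsection{Organization of the paper}

Part I (Section \ref{sdef}) fixes the notation and recalls Lagrange's formula.
Part II (Section \ref{scor}) contains the algorithm. Part III deduces the main
theorems in Section \ref{smain}, which completes the proof, and supplements
them in Section \ref{serr}. Part IV (Section \ref{sconc}) concludes the paper.

\bigskip\bigskip
\noindent{\Large PART I: BACKGROUND}

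\section{Definitions and auxiliary results}\label{sdef}

\subsection{Cost and accuracy}

An {\em operation} is an arithmetic operation on complex numbers or on their
real and imaginary parts, or a comparison of two real numbers. Roots of unity
are available as constants. The discrete Fourier transform (DFT) of any length
$n$ takes $O(n\log n)$ operations \cite{B70}. We write $\|\cdot\|$ and
$\|\cdot\|_F$ for the spectral and Frobenius norms.

\begin{definition}
Suppose that an algorithm, given the knots of a matrix $M=(m_{ij})$ and a
vector ${\bf u}$, outputs $\tilde M{\bf u}$. It {\em applies $M$ within $\xi$}
if $\|\tilde M-M\|\le\xi\|M\|$, that is, if $\tilde M$ is a
$\xi$-approximation in the sense of \cite{P17}. It applies $M$ {\em entrywise
within} $\tau$ if $|\tilde m_{ij}-m_{ij}|\le\tau|m_{ij}|$ for all $i$ and $j$.
\end{definition}

Entrywise accuracy is preserved by diagonal scaling. It implies that
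$\|\tilde M-M\|_F\le\tau\|M\|_F$, which in turn implies that
$\|\tilde M-M\|\le\tau\sqrt n\,\|M\|$ if $M$ has rank at most $n$.

Throughout the paper $n\ge2$, $0<\xi<1$,
\begin{equation}\label{eqrho}
\rho=\lceil 3\log_2n+2\log_2(1/\xi)\rceil+10,\qquad
\eta=2^{-\rho/2}\le\frac{\xi}{32\,n^{3/2}} .
\end{equation}

\begin{fact}\label{favoid}
Given at most $K$ complex numbers, $K\ge2$, one can find in $O(K\log K)$
operations a $2K$th root of unity at distance at least $1/K$ from all of them.
\end{fact}

\begin{proof}
For each number mark a nearest root, by binary search on the argument. The
roots are at least $2/K$ apart, so any unmarked root will do.
\end{proof}

\subsection{Cauchy--Vandermonde links}

For disjoint sets $S$ and $T$ of $m$ and $n$ complex {\em knots}, write
$$C_{S,T}=\Big(\frac1{s-t}\Big)_{s\in S,\,t\in T},\qquad
V_S=(s^k)_{s\in S,\,0\le k<n},\qquad
l_T(z)=\prod_{t\in T,\ t\ne z}(z-t).$$
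Repeated knots would only repeat rows or columns, so we may work with sets.
Notice that $C_{S,T}^T=-C_{T,S}$. Lagrange's interpolation formula states that
\begin{equation}\label{eqlag}
V_S=W_{S,T}V_T,\qquad
W_{S,T}=\diag\big(l_T(s)\big)_{s\in S}\;C_{S,T}\;
\diag\big(1/l_T(t)\big)_{t\in T}.
\end{equation}
If $m=n$, then $W_{S,T}^{-1}=V_TV_S^{-1}=W_{T,S}$. This gives the classical
formulas
\begin{equation}\label{eqinv}
V_S^{-1}=V_T^{-1}W_{T,S},\qquad
C_{S,T}^{-1}=\diag\Big(\frac{l_S(t)}{l_T(t)}\Big)_{t\in T}C_{T,S}\,
\diag\Big(\frac{l_T(s)}{l_S(s)}\Big)_{s\in S}.
\end{equation}
Thus we need the sums $\sum_tu_t/(s-t)$ and the products $l_T(s)$, the latter
also for $S=T$.

\bigskip\bigskip
\noindent{\Large PART II: CORNERS}

\section{Fast computation of sums and products}\label{scor}

In this section $S$ and $T$ are any two sets of at most $n$ complex numbers
each. They need not be disjoint.

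\subsection{Partition into corners}

\begin{definition}
The {\em size} of a block $A\times B\subseteq S\times T$ is $|A|+|B|$. The
block is a {\em corner} with {\em vertex} $c$ if $A\cap B=\emptyset$ and the
sets $A-c$ and $c-B$ lie in the same closed coordinate quadrant.
\end{definition}

\begin{lemma}\label{lepart}
The pairs $(s,t)\in S\times T$ with $s\ne t$ can be partitioned into corners
of total size $O(n\log^2n)$, in $O(n\log^2n)$ operations. Both bounds become
$O(n\log n)$ if $S$ or $T$ lies on a vertical line.
\end{lemma}

\begin{proof}
To {\em split} a block $A\times B$ by a coordinate, sort $A\cup B$ by that
coordinate, breaking ties arbitrarily. Cut the list into halves $Z$ and $Z'$,
output the blocks
$$(A\cap Z)\times(B\cap Z')\quad\text{and}\quad(A\cap Z')\times(B\cap Z)$$
unless they are empty, and continue in each half down to single points.
Two distinct points are parted by exactly one cut, so the output blocks
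partition the pairs with $s\ne t$. Every level of the recursion outputs blocks
of total size at most $|A|+|B|$. Hence splitting multiplies the size by at
most $\lceil\log_2(2n)\rceil$, and it takes $O((|A|+|B|)\log n)$ operations.

Split $S\times T$ by the real part, and split every resulting block by the
imaginary part. The two sets of a final block lie on opposite closed sides of
a vertical line, and also of a horizontal line. So the block is a corner whose
vertex is the intersection of these lines. If $S$ or $T$ lies on a vertical
line, replace the first splitting by a single cut of the other set along that
line.
\end{proof}

\subsection{Two polynomials}

Write $w=(1-q)/2$, so that $1+q=2(1-w)$, and define
$$P(q)=\frac12\sum_{h=0}^{\rho-1}w^h,\qquad
L(q)=-\sum_{h=1}^{\rho-1}\frac{w^h}{h}.$$
These are polynomials in $q$ of degree less than $\rho$. Pascal's triangle
gives their coefficients in $O(\rho^2)$ operations.

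\begin{lemma}\label{leeul}
If $|q|\le1$ and $\re q\ge0$, then $|(1+q)P(q)-1|\le\eta$, $|L(q)|\le2$, and
$2\exp L(q)=(1+q)e^{\delta}$ with $|\delta|\le\eta$.
\end{lemma}

\begin{proof}
We have $|w|^2=(1-2\re q+|q|^2)/4\le1/2$, and so $|w|^\rho\le\eta$.
Now $(1+q)P(q)=1-w^\rho$ and $|L(q)|\le-\ln(1-2^{-1/2})<2$. Finally
$\delta=\sum_{h\ge\rho}w^h/h$ has modulus at most $4\eta/\rho\le\eta$.
\end{proof}

\subsection{Running sums}

\begin{theorem}\label{thsum}
(i) If $S\cap T=\emptyset$, then $C_{S,T}$ can be applied entrywise within
$\eta$ in $O(n\rho\log^2n)$ operations, and in $O(n\rho\log n)$ operations if
$S$ or $T$ lies on a vertical line.

(ii) In $O(n\rho\log^2n)$ operations one can compute all the products
$l_T(s)$, $s\in S$, each up to a factor $e^\delta$ with $|\delta|\le3n\eta$.
\end{theorem}

\begin{proof}
If $\rho>n$, direct computation in $O(n^2)$ operations meets the bounds.
So let $\rho\le n$. Then the coefficients of $P$ and $L$ cost $O(n\rho)$
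operations.

Take the partition of Lemma \ref{lepart}. For a pair $(s,t)$ in a corner
$A\times B$ with vertex $c$, write $a=s-c$, $b=c-t$, and
$$(g,q)=\begin{cases}(a,\ b/a)&\text{if }|b|\le|a|,\\
(b,\ a/b)&\text{if }|b|>|a|.\end{cases}$$
Here $g\ne0$ because $a+b=s-t\ne0$. Since $a$ and $b$ lie in one quadrant,
$$s-t=g(1+q),\qquad|q|\le1,\qquad\re q\ge0 .$$
For $s\in A$, $0\le k<\rho$, and $r\in\{0,1\}$ we have
\begin{equation}\label{eqrun}
\sum_{t\in B}u_t\frac{q^k}{g^r}
=a^{-k-r}\sum_{t\in B:\,|b|\le|a|}u_tb^k
\;+\;a^k\sum_{t\in B:\,|b|>|a|}u_tb^{-k-r},
\end{equation}
where $0^0=1$ and a term with an empty sum is omitted. Sort $A\cup B$ by the
distance from $c$. The two sums on the right are then running sums, one
accumulated from each end of the list. Hence all the values (\ref{eqrun}) cost
$O((|A|+|B|)\rho)$ operations. This includes the sorting, because
$\rho\ge\log_2n$.

(i) Take $r=1$, combine the values (\ref{eqrun}) with the coefficients of $P$,
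and add over the corners. This yields $\sum_{t\in T}u_tP(q)/g$ for every $s$.
By Lemma \ref{leeul}, $P(q)/g$ approximates $1/(s-t)$ with relative error at
most $\eta$. Lemma \ref{lepart} gives the cost.

(ii) Take $r=0$ and $u_t=1$, and obtain in the same way
$z_s=\sum_{t\ne s}L(q)$. By Lemma \ref{leeul}, $|z_s|\le2n$ and
$$\exp(z_s)\prod_{t\ne s}2g=l_T(s)e^{\delta},\qquad|\delta|\le n\eta .$$
A corner contributes $(2a)^\nu\prod_{|b|>|a|}2b$ to the product on the left,
where $\nu$ counts the $t\in B$ with $|b|\le|a|$. Compute the first factor by
repeated squaring and the second as a running product.

It remains to evaluate the exponential. Let $E$ be its Taylor polynomial of
degree $\rho$. For $|y|\le1$ we have
$|E(y)e^{-y}-1|\le e/\rho!\le\eta/2$. So $E(z_s/(2n))^{2n}$, which costs
$O(\rho)$ operations, equals $\exp(z_s+\delta')$ with $|\delta'|\le2n\eta$.
\end{proof}

\bigskip
\noindent{\Large PART III: CAUCHY AND VANDERMONDE MATRICES}

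\section{The complexity of approximate computations}\label{smain}

\subsection{Cauchy and CV matrices}

\begin{theorem}\label{thcv}
Let $C$ be an $m\times n$ Cauchy matrix and define $\rho$ by (\ref{eqrho}).
The following matrices and their transposes can be applied entrywise within
$\xi/\sqrt n$, and hence within $\xi$:

(i) $C$, in $O((m+n)\rho\log^2n)$ operations;

(ii) $C$, in $O((m+n)\rho\log n)$ operations, if it is a CV matrix;

(iii) $C^{-1}$, in $O(n\rho\log^2n)$ operations, if $m=n$ and $C$ is
nonsingular.
\end{theorem}

\begin{proof}
Let $C=C_{S,T}$. By cutting the rows into $\lceil m/n\rceil$ groups we may
assume that $m\le n$. Transposition only interchanges $S$ and $T$ and changes
the sign. Part (i) is now Theorem \ref{thsum}(i).

(ii) Apply Fact \ref{favoid} to the knots divided by $f$, with $K=2n$, and
obtain a point $\zeta$ with $|\zeta|=|f|$ that is not a knot. The map
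$z\mapsto z'=\zeta/(\zeta-z)$ sends $T$ into the vertical line $\re z'=1/2$,
and
$$\frac1{s-t}=\frac{s'}{\zeta}\cdot\frac1{s'-t'}\cdot t' .$$
So $C$ is a diagonal scaling of $C_{S',T'}$, to which the smaller bound of
Theorem \ref{thsum}(i) applies.

(iii) Use (\ref{eqinv}) and both parts of Theorem \ref{thsum}. An entry of
$C^{-1}$ involves one entry of $C_{T,S}$ and four products. Its relative error
is therefore at most $e^{13n\eta}-1\le26n\eta\le\xi/\sqrt n$.
\end{proof}

\subsection{Vandermonde matrices and polynomials}

\begin{theorem}\label{thv}
Let $V$ be an $m\times n$ Vandermonde matrix with arbitrary complex knots.
Then $V$ and $V^T$ can be applied within $\xi$ in $O((m+n)\rho\log n)$
operations. If $m=n$ and the knots are distinct, then their inverses can be
applied within $\xi$ in $O(n\rho\log^2n)$ operations.
\end{theorem}

\begin{proof}
It is enough to reach the relative error $\xi/\sqrt n$ in the Frobenius norm.
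This bound passes from groups of rows to the whole matrix, so let $V=V_S$ and
$m\le n$. Apply Fact \ref{favoid} to the numbers $s^n$, with $K=n$, and write
the resulting root of unity as $f^n$. Then
$T=\{f\omega^j:0\le j<n\}$ is disjoint from $S$, and
$l_T(s)=s^n-f^n$, $l_T(t)=nt^{n-1}$ for $s\in S$, $t\in T$.

Theorem \ref{thcv}(ii) applies $W_{S,T}$ and its transpose entrywise within
$\xi/\sqrt n$. The proof of part (iii) does the same for $W_{T,S}$. The matrix
$V_T=(\omega^{jk}f^k)_{j,k}$ is $\sqrt n$ times a unitary matrix. Multiplication
by it or by its inverse costs a DFT and a scaling, and preserves relative
errors in the Frobenius norm. Now use $V_S=W_{S,T}V_T$ and
$V_S^{-1}=V_T^{-1}W_{T,S}$.
\end{proof}

\begin{corollary}\label{comain}
Let $\log(1/\xi)=O(\log n)$, and let $M$ be an $m\times n$ CV or Vandermonde
matrix or its transpose. Then $M$ can be applied within $\xi$ in
$O((m+n)\log^2n)$ operations. If $M$ is square and nonsingular, then $M^{-1}$
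can be applied within $\xi$ in $O(n\log^3n)$ operations.
\end{corollary}

Applying $V$ and $V^{-1}$ is multipoint evaluation and interpolation. For CV
matrices the corollary gives the bounds of \cite[Theorem 6.3]{P17}. The bounds
of \cite[Theorem 7.1]{P17} are $O((m+n)\rho\log^2n)$ and $O(n\rho^3\log n)$,
where the rank bound $\rho$ obtained in that paper has the same order as ours.
Those of Theorem \ref{thv} are smaller.

\section{The error criterion and the precision of computing}\label{serr}

\subsection{Errors relative to the output}

The argument of \cite{P17}, like ours, controls the error in a matrix.
Definition 4.3 of that paper, however, asks for an error at most
$\xi\|M{\bf u}\|$, where $M$ is the matrix or the inverse being applied.
Suppose that $M$ has full column rank and that $\kappa$ is a known upper bound
on its condition number. Then $\|M\|\,\|{\bf u}\|\le\kappa\|M{\bf u}\|$, so our
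algorithms meet that requirement when run with $\xi/\kappa$ in place of $\xi$.
The bounds of Corollary \ref{comain} do not change if $\log\kappa=O(\log n)$.

Without a bound on $\kappa$, a small error in the matrix does not imply a
small error relative to the output. In the absence of rounding, though, the
literal statement is classical \cite{MB72,GGS87}. We include the argument for
completeness.

\begin{fact}\label{fexact}
Without rounding, every matrix in Theorems \ref{thcv} and \ref{thv} can be
applied with zero error in $O((m+n)\log^2n)$ operations.
\end{fact}

\begin{proof}
Complex polynomials of degree $O(h)$ can be multiplied, and divided with
remainder, in $O(h\log h)$ operations \cite[Chapters 8 and 9]{GG13}. Adding
fractions pairwise therefore gives $\sum_tu_t/(z-t)=p(z)/d(z)$, with
$d(z)=\prod_t(z-t)$, in $O(n\log^2n)$ operations. At the same cost we evaluate
$p$, $d$, and $d'$ at $n$ or fewer points $s$: multiply the factors $z-s$
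pairwise and take remainders down the resulting tree. This computes the sums
and products of Theorem \ref{thsum} exactly. Continue as in
Section \ref{smain}.
\end{proof}

Thus the bounds hold for all inputs under either definition of the error.
The algorithm of Fact \ref{fexact} is numerically unstable
\cite[Sections 3.3 and 8.2]{P17}, and the purpose of Pan's theorem is to
avoid it. Sections \ref{scor} and \ref{smain} do not use it, and we now check
that their algorithms work at low precision.

\subsection{Rounding errors}

Assume floating point arithmetic with unit roundoff $\epsilon$ and without
overflow or underflow. Every complex operation and every stored root of unity
has relative error $O(\epsilon)$. The inputs are floating point numbers. A CV
matrix (\ref{eqcv}) is given by $f$ and the $s_i$, so its knots $f\omega^j$
must be rounded. For computations with such a matrix write
$\sigma=\min\{1,\min_{i,j}|s_i/f-\omega^j|\}$. For a Vandermonde matrix, or a
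Cauchy matrix given by all its knots, write $\sigma=1$.

\begin{theorem}\label{thround}
There is an absolute constant $\gamma$ with the following property. Let $M$ be
any matrix applied in Theorem \ref{thcv} or \ref{thv}, and let $N=m+n$. If
$\epsilon\le\xi\sigma N^{-\gamma}$, then under the above assumptions the
computed vector differs from $M{\bf u}$ by at most $2\xi\|M\|\,\|{\bf u}\|$.
\end{theorem}

\begin{proof}
We show that rounding adds a relative error $N^{O(1)}\epsilon/\sigma$ to every
entry of the Cauchy and diagonal factors. This is enough, because the DFT has
normwise relative error $n^{O(1)}\epsilon$. Indeed, the error is
$O(\epsilon\log n)$ if the length is a power of two
\cite[Section 24.1]{H02}, and \cite{B70} reduces any length to three such
transforms and to scalings of norm $O(n)$.

{\em Sums and products.} The claim is clear for the direct computation, so let
$\rho\le n$. The partition only compares given numbers and is exact. Sorting
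by rounded moduli allows $|q|\le1+O(\epsilon)$, which changes the bounds of
Lemma \ref{leeul} by a factor $1+O(\rho\epsilon)$.

The coefficient of $q^k$ in $w^h$ has the sign $(-1)^k$, and the moduli of the
coefficients of $w^h$ sum to 1. Hence the coefficients of $P$ and $L$ are
computed without cancellation, and for each polynomial their moduli sum to at
most $\rho$. Every monomial of $u_tP(q)/g$ reaches the output multiplied by
$O(N)$ factors $1+O(\epsilon)$, including those from rounding $a$ and $b$.
Since $|s-t|\le3|g|$, the entry $1/(s-t)$ acquires a relative error
$O(N\rho\epsilon)$. Likewise $z_s$ acquires an absolute error
$O(nN\rho\epsilon)$. The value $E(z_s/(2n))$ has modulus at least $1/3$, and its
evaluation adds an absolute error $O(\rho\epsilon)$. The remaining steps are
products and powers with $O(n)$ factors.

{\em CV matrices.} Rounding the knots $f\omega^j$ changes every difference of
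two knots by a relative amount $O(n\epsilon/\sigma)$. The entries in
(\ref{eqinv}) that we compute from the knots are products of $O(n)$ such
differences and their reciprocals.

In Theorem \ref{thcv}(ii) the point $\zeta$ is at distance at least $|f|/(4n)$
from all knots, where we allow a factor of 2 for rounding in
Fact \ref{favoid}. So $s'$ and $t'$ have relative errors $O(n\epsilon)$, also
after we reset $\re t'$ to $1/2$. The relative error of $s'-t'$ is then
$O(n\epsilon/\sigma)$, because
$$\frac{|s'|+|t'|}{|s'-t'|}=\frac{|\zeta-s|+|\zeta-t|}{|s-t|}
\le1+\frac4\sigma .$$

{\em Vandermonde matrices.} With the same allowance, $|s^n-f^n|\ge1/(2n)$.
So $s^n-f^n$ is computed with relative error $O(n^2\epsilon)$. Moreover
$|s^n-t^n|\le3n|s-t|$ whenever $|t|=1$ and $|s-t|\le1/n$. Hence the auxiliary
CV matrix has $\sigma\ge1/(6n^2)$, and the previous case applies.
\end{proof}

\bigskip
\noindent{\Large PART IV: CONCLUSIONS}

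\section{Conclusions}\label{sconc}

Pan's bounds follow from halving sorted lists, two truncated power series, and
identity (\ref{eqrun}), combined with Lagrange's formula. The same computation
serves for multiplication and for inversion, and for Cauchy matrices it
approximates every entry to high relative accuracy. The proof of
Theorem \ref{thcv}(ii) does not use the equal spacing of the knots on their
circle.

Our aim has been a short proof. We have run no numerical tests and claim no
advantage in speed over the FMM. For an ill-conditioned system we bound the
forward error relative to the norm of the inverse, and we make no claim about
the residual. An implementation in a fixed floating point format would have
to store the exponents of the powers and products separately.

\end{document}
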